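\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Variance bounds for moment-driven predictive control\\ by completing a square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two-sided variance estimate of Albi, Herty, Kalise and Segala for mean-field dynamics under open-loop Riccati control is revisited. For a bounded symmetric interaction kernel and compactly supported solutions, both bounds are obtained from one identity, which is checked by the product rule. No nonlinear differential inequality or comparison theorem is needed. The statement in the original preprint requires two corrections: a factor $2$ must be removed from an exponent, and the lower bound must contain a positive part. The corrected estimate is proved, and examples show that neither correction can be avoided.
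\end{abstract}

\section{Introduction}
Models of opinion formation and alignment describe many agents who adjust their states through pairwise interactions \cite{CS,MT}. A basic controlled model for $N$ agents with states $v_i(t)\in\R^d$ is
\begin{equation}\label{eq:micro}
\dot v_i=\frac1N\sum_{j=1}^N P(v_i,v_j)(v_j-v_i)+u_i,\qquad i=1,\dots,N.
\end{equation}
Optimal feedback for \eqref{eq:micro} is expensive to compute when $N$ is large. Albi, Herty, Kalise and Segala \cite{AHKS} therefore drive the system with the optimal control of its linearization, and measure the true state only occasionally. Their method, moment-driven predictive control, calls for a new measurement when an upper and a lower bound for the variance have drifted too far apart. These bounds \cite[Proposition~3.2]{AHKS} are the main theoretical result of that paper. They are restated for second order models in \cite[Proposition~2]{review}, and the method is also presented in \cite[Chapter~2]{Segala}.

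The proof in \cite{AHKS}, which is the only one we know of, begins with equations for the means and second moments. The effect of the control is expressed through a correlation coefficient. Bounding this coefficient gives two differential inequalities that contain the square root of the variance, and so are not Lipschitz at zero. The associated equations are solved by substitution, and Petrovitsch's comparison theorem is invoked. For the upper bound, one could replace these last steps by the nonlinear Gronwall inequality of Ou-Iang; see \cite[Theorem~1.1]{CM}.

Here we avoid the nonlinear inequalities altogether. Each bound has the form $\sigma_0^2r(t)^2$, where $\sigma_0^2$ is the initial variance and $r$ describes the motion for a constant kernel $P\equiv c$. If $\sigma^2$ is the true variance, the derivative of
\[
e^{ct}\Big(\frac{\sigma^2}{r}-\sigma_0^2\,r\Big)
\]
is a perfect square plus a term that is linear in $c-P$. A positive $r$ then gives the lower bound and a negative $r$ gives the upper bound. The argument applies to every compactly supported solution with a bounded symmetric kernel. It shares with \cite{AHKS} the standard variance balance, which we derive in a few lines without solving for the means. Dividing by a solution of the extremal equation in order to complete a square is a classical device, familiar from Picone's identity in Sturm theory.

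The estimate cannot be proved verbatim, because it is false as printed in the preprint of \cite{AHKS}. The decay rate of the linearized model carries an extra factor $2$ in its interaction term, and the lower bound is continued beyond the time at which it reaches zero. We prove the estimate with these two points corrected and with no additional hypothesis. All numbers and formulas quoted from \cite{AHKS} refer to the arXiv text; we have not compared the journal version.

Section~\ref{sec:model} recalls the controlled model. Section~\ref{sec:bounds} contains the theorem and its whole proof. Section~\ref{sec:tests} plays no part in that proof and serves only to show that the corrections are necessary.

\section{The controlled system and its mean-field model}\label{sec:model}
Fix a horizon $T>0$ and a control penalty $\nu>0$. Let $\bar p=P(\bar v,\bar v)$ be the value of the kernel at the linearization point $\bar v=0$. The mean-field Riccati gains of \cite{AHKS} solve
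\begin{equation}\label{eq:riccati}
-\dot k_d=1-2\bar pk_d-\frac{k_d^2}{\nu},\qquad
-\dot k_o=2\bar pk_d-\frac{k_o}{\nu}(2k_d+k_o),\qquad k_d(T)=k_o(T)=0.
\end{equation}
We write $\kappa=k_d/\nu$. The first equation gives
$k_d(t)=\int_t^T\exp\{-\int_t^s(2\bar p+\kappa)\}\,ds$, so $\kappa>0$ on $[0,T)$.

In the open-loop strategy each agent has a nonlinear state $v$ and a linearized state $w$. Both receive the control computed from $w$. Let $\lambda(t)$ be the joint law of $(v,w)$, let $g(t)$ and $f(t)$ be the laws of $v$ and $w$, and let $m_1[f]$ be the mean of $f$. The model \cite[(3.5)]{AHKS} is
\begin{equation}\label{eq:mf}
\partial_t\lambda+\nabla_v\cdot(F\lambda)+\nabla_w\cdot(G\lambda)=0,
\end{equation}
where
\begin{equation}\label{eq:fields}
\begin{gathered}
F=\mathcal P[g]+u,\qquad G=\bar p\,(m_1[f]-w)+u,\qquad u=-\kappa w-\frac{k_o}{\nu}m_1[f],\\
\mathcal P[g](v)=\int P(v,v_*)(v_*-v)\,dg(v_*).
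\end{gathered}
\end{equation}
The initial marginals agree: $f(0)=g(0)=g^0$. In the control algorithm $v=w$ at time zero, and we call such data \emph{diagonal}. The theorem allows any initial coupling.

As in \cite{AHKS}, the probability measures $\lambda(t)$ are supported in a fixed compact set. We read \eqref{eq:mf} weakly: for each $\phi\in C^1(\R^{2d})$, the function $t\mapsto\int\phi\,d\lambda$ is absolutely continuous on $[0,T]$ and
\begin{equation}\label{eq:weak}
\frac{d}{dt}\int\phi\,d\lambda=\int(F\cdot\nabla_v\phi+G\cdot\nabla_w\phi)\,d\lambda .
\end{equation}
Identities involving time derivatives are meant for almost every $t$.

\section{Moment estimates}\label{sec:bounds}
The kernel is a Borel function with
\begin{equation}\label{eq:A}\tag{A}
P(v,v_*)=P(v_*,v),\qquad -a\le P(v,v_*)\le b,\qquad a,b\ge0 .
\end{equation}
For $\R^d$-valued functions of $(v,w)$ put
\[
\Cov(\phi,\psi)=\int\phi\cdot\psi\,d\lambda-\int\phi\,d\lambda\cdot\int\psi\,d\lambda,
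\qquad \Var(\phi)=\Cov(\phi,\phi)\ge0 .
\]
We want to estimate $\sigma^2[g]=\Var(v)$ in terms of $\sigma_0^2=\sigma^2[g^0]$ and the functions
\begin{equation}\label{eq:B}
\beta(t)=\exp\Big\{-\bar pt-\int_0^t\kappa(s)\,ds\Big\},\qquad
B_c^\pm(t)=\int_0^te^{\pm cs}\kappa(s)\beta(s)\,ds .
\end{equation}
For a kernel $Q$ we set
\[
D[Q]=\iint Q(v,v_*)\,|v-v_*|^2\,dg(v)\,dg(v_*).
\]
In particular $D[c]=2c\Var(v)$ for a constant $c$.

\begin{lem}\label{lem:balance}
Under \eqref{eq:A}, every solution of \eqref{eq:mf} satisfies
\begin{equation}\label{eq:balance}
\Var(w)=\beta^2\sigma_0^2,\qquad \frac{d}{dt}\Var(v)=-D[P]-2\kappa\Cov(v,w).
\end{equation}
\end{lem}

\begin{proof}
Testing \eqref{eq:weak} with $|v|^2$ and the coordinates of $v$ gives $\frac{d}{dt}\Var(v)=2\Cov(v,F)$. Likewise $\frac{d}{dt}\Var(w)=2\Cov(w,G)$. The terms containing $m_1[f]$ are constant in $(v,w)$, so they drop out of these covariances. Hence $\frac{d}{dt}\Var(w)=-2(\bar p+\kappa)\Var(w)$, which gives the first formula. Exchanging $v$ and $v_*$ shows that $\int\mathcal P[g]\,dg=0$ and $2\int v\cdot\mathcal P[g]\,dg=-D[P]$, which gives the second.
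\end{proof}

\begin{thm}\label{thm:main}
Assume \eqref{eq:A}, and let $\lambda$ be a compactly supported solution of \eqref{eq:mf} with $f(0)=g(0)=g^0$. Then for every $t\in[0,T]$,
\begin{equation}\label{eq:main}
\sigma_0^2\,e^{-2bt}\big(1-B_b^+(t)\big)_+^2\ \le\ \sigma^2[g](t)\ \le\ \sigma_0^2\,e^{2at}\big(1+B_a^-(t)\big)^2,
\end{equation}
where $x_+=\max\{x,0\}$.
\end{thm}

\begin{proof}
Let $c\in\R$ and let $r$ solve $\dot r=-cr-\kappa\beta$ with $r(0)=\pm1$. As long as $r\neq0$, the product rule and \eqref{eq:balance} give
\begin{align*}
e^{-ct}\frac{d}{dt}\Big(\frac{e^{ct}}{r}\Var(v)\Big)
&=\frac{D[c-P]}{r}+\kappa\beta\Big[\Var\Big(\frac vr\Big)-2\Cov\Big(\frac vr,\frac w\beta\Big)\Big],\\
e^{-ct}\frac{d}{dt}\big(-e^{ct}r\,\sigma_0^2\big)
&=\kappa\beta\,\sigma_0^2=\kappa\beta\Var\Big(\frac w\beta\Big).
\end{align*}
Adding the two lines completes a square. The function $E=e^{ct}\big(\Var(v)-\sigma_0^2r^2\big)/r$ thus satisfies
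\begin{equation}\label{eq:identity}
\boxed{\ e^{-ct}\dot E=\frac{D[c-P]}{r}+\kappa\beta\Var\Big(\frac vr-\frac w\beta\Big),\qquad E(0)=0.\ }
\end{equation}
Consequently $E(t)\ge0$ whenever $r\ne0$ and $(c-P)/r\ge0$ throughout $[0,t]$.

Take $c=-a$ and $r(0)=-1$. Then $r=-e^{at}(1+B_a^-)<0$ and $c-P\le0$, and $E(t)\ge0$ is the upper bound.

Take $c=b$ and $r(0)=1$. Then $r=e^{-bt}(1-B_b^+)$ and $c-P\ge0$. If $B_b^+(t)<1$, then $r>0$ on $[0,t]$ because $B_b^+$ is increasing, and $E(t)\ge0$ is the lower bound. If $B_b^+(t)\ge1$, the lower bound is zero.
\end{proof}

\begin{remark}[Meaning of the identity]
Suppose that $P\equiv c$ and that the centered initial states satisfy $v^0=\pm w^0$. The centered states at time $t$ are then $r(t)w^0$ and $\beta(t)w^0$, so both terms in \eqref{eq:identity} vanish. In general the two terms measure the departure from this situation, and integrating \eqref{eq:identity} gives the exact gap $\Var(v)-\sigma_0^2r^2$ as long as $r\neq0$.
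\end{remark}

\begin{remark}[Inexact and closed-loop controls]
The proof of Theorem~\ref{thm:main} uses only \eqref{eq:balance}, $\kappa\ge0$ and $\beta>0$. The inexact open-loop control of \cite{AHKS} has $G=0$, so \eqref{eq:balance} and \eqref{eq:main} hold for it with $\beta\equiv1$. For the closed-loop control, $v$ replaces $w$ in $u$ and the balance reads $\frac{d}{dt}\Var(v)=-D[P]-2\kappa\Var(v)$. The resulting inequalities are linear and can be integrated directly, as in \cite[Proposition~3.4]{AHKS}.
\end{remark}

\begin{remark}[Finitely many agents]
Let $k_d^N,k_o^N$ be the gains for $N$ agents, defined by \cite[(2.14)--(2.15)]{AHKS}. Up to a term common to all agents, the control is $u_i=-(k_d^N-k_o^N/N)w_i/\nu$. Subtracting $1/N$ times the second of those equations from the first shows that $k_d^N-k_o^N/N$ solves the first equation in \eqref{eq:riccati}, and so equals $k_d$. Hence \eqref{eq:balance} and \eqref{eq:main} hold for the empirical variances, for every $N$ and with no error term.
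\end{remark}

\section{Analytical tests of the bounds}\label{sec:tests}
The estimate printed in \cite[(3.14)]{AHKS} is
\begin{equation}\label{eq:printed}
\sigma_0^2e^{-2bt}\big(1-\widetilde B_b^+(t)\big)^2\le\sigma^2[g](t)\le\sigma_0^2e^{2at}\big(1+\widetilde B_a^-(t)\big)^2,
\end{equation}
where $\widetilde B_c^\pm$ is defined as in \eqref{eq:B} with $e^{-\bar pt}\beta(t)$ in place of $\beta(t)$. This weight comes from \cite[(3.12)]{AHKS}, where the decay rate of $\Var(w)$ is given as $2(2\bar p+\kappa)$ instead of $2(\bar p+\kappa)$.

If $\bar p\le0$, then $\widetilde B_c^\pm\ge B_c^\pm$. In that case Theorem~\ref{thm:main} implies the upper bound in \eqref{eq:printed}, and also the lower bound as long as $\widetilde B_b^+\le1$. We now show that each half of \eqref{eq:printed} can fail when $\bar p>0$, and that the positive part is needed even when $\bar p=0$. All the examples have diagonal data and $\sigma_0>0$.

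\subsection{Test 1: The exponent in the lower bound}
Let $P\equiv\bar p=b>0$. Then $v=w$ at all times, so $\sigma^2[g]=\beta^2\sigma_0^2$. Also
\[
1-B_b^+(t)=\exp\Big\{-\int_0^t\kappa\Big\}=e^{bt}\beta(t).
\]
The lower bound in \eqref{eq:main} is therefore an equality. Since $\widetilde B_b^+(t)<B_b^+(t)<1$, the lower bound in \eqref{eq:printed} fails at every $t\in(0,T]$.

\subsection{Test 2: The positive part}
Let $P\equiv\bar p=0$, so that $\widetilde B_c^\pm=B_c^\pm$, and take $b=\nu=1$ and $T=4$. Again $\sigma^2[g]=\beta^2\sigma_0^2$. Here $\kappa(t)=\tanh(T-t)$ and $\beta(t)=\cosh(T-t)/\cosh T$, and integration gives
\[
e^{-T}\big(B_1^+(T)-1\big)=\frac{2T-3-e^{-2T}}{4\cosh T}=\frac{5-e^{-8}}{4}\,\beta(T)>\beta(T).
\]
Without the positive part, the lower bound fails at $t=T$.

\subsection{Test 3: The exponent in the upper bound}
Identity \eqref{eq:identity} suggests that the upper bound is approached when the centered states $v$ and $w$ point in opposite directions. Starting from diagonal data, a strong attractive kernel can nearly produce this situation by the mechanism of a counter-current heat exchanger.

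We use the following result of Mishchenko and Pshenichka \cite[eq.~(14)]{MP}. Start with $n$ ``hot'' numbers equal to $1$ and $n$ ``cold'' numbers equal to $0$. For $(i,j)\in\{1,\dots,n\}^2$ in lexicographic order, replace the $i$th cold number and the $j$th hot number by their average. At the end, the mean of the initially hot numbers is $4^{-n}\binom{2n}{n}$, which tends to $0$.

\begin{prop}\label{prop:sharp}
Fix $\bar p\ge0$, $\nu>0$, $0<t\le T$ and $\varepsilon>0$. There exist a dimension $d$, a bounded Lipschitz symmetric kernel $P\ge0$ with $P(v,v)=\bar p$ for all $v$, and a compactly supported solution of \eqref{eq:mf} with diagonal data and $\sigma_0>0$, such that
\[
\sigma[g](t)\ge\big(1+B_0^-(t)-\varepsilon\big)\sigma_0 .
\]
\end{prop}

Thus for $a=0$ and $\bar p\ge0$, the upper bound in \eqref{eq:main} is the best one that is independent of $b$ and $d$. For $\bar p>0$ we have $\widetilde B_0^-(t)<B_0^-(t)$, so the upper bound in \eqref{eq:printed} fails.

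\begin{proof}
\emph{Time-dependent weights.} Fix $\delta>0$. Let $N=2n$, and let $\xi\in\R^N$ have $n$ entries $1$ and $n$ entries $-1$. Averaging preserves the sum and commutes with affine changes of scale. By the result just quoted, for large $n$ a finite sequence of pair averagings takes $\xi$ to a vector $x$ with $\xi\cdot x/N<-1+\delta$. Each averaging is approximated arbitrarily well by the flow of
\[
\dot x_i=\frac1N\sum_{j\ne i}Q_{ij}(s)(x_j-x_i)
\]
with a single large weight $Q_{ij}=Q_{ji}$ switched on. Running these flows in turn, we get Lipschitz weights $Q_{ij}=Q_{ji}\ge0$, vanishing for $s\ge1$, whose fundamental matrix $U(s)$ satisfies $\xi\cdot U(1)\xi/N<-1+\delta$.

\emph{Trajectories.} Put $d=N+2$ and $v_i^0=w_i^0=(1,\xi_i,\delta e_i)$, where $e_1,\dots,e_N$ is the standard basis of $\R^N$. Then $1\le\sigma_0^2\le1+\delta^2$. Let the $w_i$ follow the field $G$ of \eqref{eq:fields}, with $f$ their empirical measure, and let $u_i$ be the corresponding controls. The second coordinate of $u_i$ is $-\kappa\beta\xi_i$. By \eqref{eq:riccati} we have $(k_d+k_o)(s)=\sqrt\nu\tanh((T-s)/\sqrt\nu)$. Hence every $w_i$ has first coordinate
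\[
z(s)=\frac{\cosh((T-s)/\sqrt\nu)}{\cosh(T/\sqrt\nu)},
\]
and every $u_i$ has first coordinate $\dot z$. It follows that agents starting at $v_i^0$ and driven by $u_i$ also have first coordinate $z$, whatever their bounded interaction weights.

For $0<h<t$ set $P_{ij}(s)=Q_{ij}(s/h)/h$ and solve
\[
\dot v_i=\frac1N\sum_{j\neq i}P_{ij}(s)(v_j-v_i)+u_i,\qquad v_i(0)=v_i^0,\qquad 0\le s\le h.
\]
As $h\to0$, we have $v_i(hs)\to\sum_jU_{ij}(s)v_j^0$ uniformly for $s\in[0,1]$. These $N$ limits are distinct, because their last $N$ coordinates are the rows of the invertible matrix $\delta U(s)$. Let $x(s)\in\R^N$ collect the second coordinates of the $v_i(s)$. We can fix $h$ and $\rho\in(0,\delta]$ so that
\[
\frac{\xi\cdot x(h)}{N}<-1+\delta,\qquad B_0^-(h)<\delta,\qquad |v_i-v_j|\ge2\rho\ \text{ on }[0,h]\text{ for }i\ne j .
\]

\emph{An autonomous kernel.} The first coordinate serves as a clock. Since $z$ is decreasing and $\dot z<0$ on $[0,h]$, there is a Lipschitz function $\theta:\R^d\to[0,h]$ with $\theta(v)=\min\{s,h\}$ whenever $v$ has first coordinate $z(s)$. Put $\chi(y)=(1-|y|/\rho)_+$ and $\chi_i(v)=\chi\big(v-v_i(\theta(v))\big)$, and define
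\[
P(v,v_*)=\bar p\,\chi(v-v_*)+\sum_{i\ne j}P_{ij}\Big(\frac{\theta(v)+\theta(v_*)}2\Big)\chi_i(v)\chi_j(v_*).
\]
This kernel is bounded, Lipschitz, symmetric and nonnegative. The separation of the trajectories gives $\chi_i(v)\chi_j(v)=0$ for $i\neq j$, so $P(v,v)=\bar p$. It also gives $P(v_i(s),v_j(s))=P_{ij}(s)$ for $i\ne j$ and $s\le h$. The $v_i$ therefore solve \eqref{eq:micro} on $[0,h]$, and we continue them by \eqref{eq:micro} up to time $T$. The empirical measure of the pairs $(v_i,w_i)$ solves \eqref{eq:mf}.

After time $h$ the sum in the definition of $P$ vanishes along the trajectories, since $P_{ij}(h)=0$. The interaction force on each agent is then at most $\bar p\rho\le\bar p\delta$. As $\xi$ has mean $0$ and variance $1$, the Cauchy--Schwarz inequality yields
\[
\sigma[g](t)\ge-\frac{\xi\cdot x(t)}{N}
\ge-\frac{\xi\cdot x(h)}{N}+\int_h^t\kappa\beta\,ds-\bar p\delta T
\ge1+B_0^-(t)-(2+\bar pT)\delta .
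\]
Since $\sigma_0^2\le1+\delta^2$, it remains to take $\delta$ small.
\end{proof}

\paragraph{Concluding remarks}
For bounded symmetric kernels, both open-loop variance bounds follow from the variance balance and the single identity \eqref{eq:identity}. The corrected lower bound is attained by a constant kernel. For nonnegative kernels, the corrected upper bound is optimal when the size of the kernel and the dimension are unrestricted. An update rule meant to certify the variance should accordingly use \eqref{eq:main} in place of \eqref{eq:printed}. We have not determined the best upper bound for diagonal data when $b$ or $d$ is fixed.

\end{document}
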